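# A SHORT PROOF OF THE SWITCHING ODE LIMIT FOR A REGIME SWITCHING STOCHASTIC APPROXIMATION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the constant step size recursion that tracks the stationary distribution of a finite irreducible Markov chain modulated by a slow finite Markov chain. Yin, Krishnamurthy, and Ion proved that, when the switching rate and the step size vanish at the same speed, the interpolated iterates converge weakly to the solution of a regime switching ODE. We give a short proof of this theorem. A Poisson equation and Doob's inequality show that, on bounded time intervals, the iterates stay close to an explicit continuous functional of the slow chain. The continuous mapping theorem does the rest. The same representation gives a switching diffusion limit for the scaled error about this functional, provided that the scaled initial error and the initial regime converge jointly. The random centering is necessary: if the slow chain is irreducible and two regimes have different stationary distributions, the scaled error about the mean, used in the original paper, is not tight.

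**Key words.** stochastic approximation, regime switching, Poisson equation, weak convergence, switching diffusion

**AMS subject classifications.** 60F17, 60J10, 60J27, 62L20

## 1. Introduction.

We study the recursion $\widehat\pi_{n+1}=\widehat\pi_n+\mu(X_{n+1}-\widehat\pi_n)$. The signal $X_n$ moves on the unit vectors of $\mathbb R^S$ with an irreducible transition matrix $A(\theta_n)$, and the regime $\theta_n$ is a finite Markov chain with transition matrix $I+\varepsilon Q$. The recursion is meant to follow the stationary distribution $\pi(\theta_n)$ of $A(\theta_n)$. The main theorem of Yin, Krishnamurthy, and Ion [15, Theorem 4.5] says that, as $\varepsilon=\mu\to0$ with fixed initial data, the interpolated iterates and regimes converge weakly to a solution of

$$\frac{d}{dt}\widehat\pi(t)=\pi(\theta(t))-\widehat\pi(t),\tag{1.1}$$

where $\theta(\cdot)$ is a Markov chain with generator $Q$. Our aim is to prove this theorem by elementary means.

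**Motivation.** The recursion is the averaging step of an adaptive random search method for discrete stochastic optimization [15, section 6]. Limits of the same kind have been studied for adaptive filtering [14], root finding [13], and random graphs [6]; see also the account in [11].

The proof in [15] establishes tightness, extracts a subsequence, and averages over blocks in which the regime is frozen. It then identifies the limit through a martingale problem. Uniqueness for that problem and the asymptotics of two-time-scale chains are taken from other work. None of these steps is needed here. Equation (1.1) can be solved explicitly for every regime path, and the iterates satisfy the same equation with a small forcing term.

**Outline.** Lemma 3.1 writes the accumulated noise as a martingale plus a small remainder. Theorem 3.2 deduces that the iterates are close to the solution of (1.1) driven by their own regime path. Lemma 4.1 passes from geometric to exponential holding times, and the main theorem, Theorem 4.2, follows. The only general theorems used are Doob's inequality and the continuous mapping theorem.

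The paper [15] also states a mean square bound and a switching diffusion limit for $\widehat\pi_n-\mathbf E\pi(\theta_n)$ (Theorems 3.1 and 5.6 there). These cannot be proved as printed. For $\varepsilon=\mu$ and irreducible $Q$, both fail whenever $\pi(\theta)$ depends on $\theta$ (Theorem 6.2). We prove both with the error centered at the solution of the switching ODE (Lemma 6.1 and Theorem 5.3, the latter assuming convergent scaled initial data). When $\pi(\theta)$ does not depend on $\theta$, they include the printed statements.

**Context.** The tools are classical, and the contribution is their combination in this problem. Martingale approximation through the Poisson equation goes back to Gordin and Lifšic [4]. It is a standard device for stochastic approximation [1] and for multiscale chains [10]. Applying a continuous map to an integral equation is familiar from queueing theory [12]. Section 5 uses the exponential martingale proof of the martingale central limit theorem (see [5]), with an asymptotic orthogonality argument in the spirit of Jacod [7].

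The closest work we know that avoids martingale problems is that of Kagan, Strickler, and Villemonais [9] and Kagan [8], on much more general continuous-time models. The switching ODE limit in [8] builds on Khasminskii's averaging theorem, and proceeds through finite-dimensional distributions up to the $k$th jump and a tightness proof. Random centering is used by Cruz-Suárez [3] to obtain fluctuation limits for reinforced processes whose gain and switching probability are both of order $1/n$.

Section 2 gives the model. Sections 3 and 4 contain the entire proof of the main theorem. Section 5 treats the diffusion limit, and section 6 applies the results to the error about the mean.

A prime denotes transposition, $|\cdot|$ the Euclidean norm, $\mathbb 1$ the column of ones, and $\Rightarrow$ weak convergence as $\mu\to0$. We fix $0<T<\infty$, write $\|\cdot\|$ for the supremum norm on $[0,T]$, and give $D([0,T];\cdot)$ the Skorohod topology. The letter $K$ stands for nonrandom constants independent of $\mu$, $\varepsilon$, and the time indices. They may depend on $T$ only in statements about $[0,T]$. A quantity is $O(a)$ if its norm is at most $Ka$ w.p.1.

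## 2. Formulation of the problem.

Let $(\theta_n,X_n)$ be adapted to a filtration $\{\mathcal F_n\}$, and let $\mathbf E_n$ be conditional expectation given $\mathcal F_n$. The conditions on the regime and the signal are as follows.

**(M)** The regime $\theta_n$ takes values in $\mathcal M=\{\overline\theta_1,\dots,\overline\theta_{m_0}\}$, and

$$P(\theta_{n+1}=\overline\theta_j\mid\mathcal F_n)=\delta_{ij}+\varepsilon q_{ij}\quad\text{on }\{\theta_n=\overline\theta_i\},$$

where $Q=(q_{ij})$ is a fixed generator and $\varepsilon>0$ is small.

**(S)** The signal $X_n$ takes values in the set $\mathcal S=\{e_1,\dots,e_S\}$ of unit vectors, and

$$P(X_{n+1}=e_j\mid\mathcal F_n)=a_{ij}(\theta_n)\quad\text{on }\{X_n=e_i\},$$

where each $A(\theta)=(a_{ij}(\theta))$ is an irreducible stochastic matrix. Its stationary distribution is the column vector $\pi(\theta)$.

*Remark* 2.1. These are the conditions of [15], with the conditioning written out and without aperiodicity of $A(\theta)$ or irreducibility of $Q$. We do not assume that $X_{n+1}$ and $\theta_{n+1}$ are conditionally independent given $\mathcal F_n$.

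For a vector- or matrix-valued function $g$ on $\mathcal M\times\mathcal S$, put

$$Ag(\theta,e_i)=\sum_j a_{ij}(\theta)g(\theta,e_j),\qquad \langle g\rangle(\theta)=\sum_i\pi^i(\theta)g(\theta,e_i).$$

The event $\{\theta_{n+1}\ne\theta_n\}$ has conditional probability $O(\varepsilon)$, so

$$\mathbf E_ng(\theta_{n+1},X_{n+1})=\mathbf E_ng(\theta_n,X_{n+1})+O(\varepsilon)=Ag(\theta_n,X_n)+O(\varepsilon).\tag{2.1}$$

**2.1. The algorithm.** For $0<\mu<1$, let

$$\widehat\pi_{n+1}=\widehat\pi_n+\mu(X_{n+1}-\widehat\pi_n).\tag{2.2}$$

Throughout, $\widehat\pi_0$ is $\mathcal F_0$-measurable and bounded uniformly in $\mu$. Each step is a convex combination, so the iterates are uniformly bounded, as in [15]. Define

$$\widehat\pi^\mu(t)=\widehat\pi_{\lfloor t/\mu\rfloor},\qquad\theta^\mu(t)=\theta_{\lfloor t/\mu\rfloor}.$$

## 3. Mean square error.

All of the averaging in this paper is done by the following lemma.

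**LEMMA 3.1.** *Assume* (M) *and* (S), *and let $\langle f\rangle=0$. There are martingale differences $d_k=O(1)$ such that, for all $0\le m\le n$,*

$$\sum_{k=m}^{n-1}f(\theta_k,X_k)=\sum_{k=m+1}^{n}d_k+O\big(1+\varepsilon(n-m)\big).\tag{3.1}$$

*If $\varepsilon=\mu$, then*

$$\mathbf E\max_{n\le T/\mu}\Big|\mu\sum_{k=0}^{n-1}f(\theta_k,X_k)\Big|^2\le K\mu.\tag{3.2}$$

*Proof.* By irreducibility, the left null space of $I-A(\theta)$ is spanned by $\pi'(\theta)$. Its range therefore consists of all vectors orthogonal to $\pi(\theta)$, and so $f=g-Ag$ for some $g$. Set $g_k=g(\theta_k,X_k)$ and $d_{k+1}=g_{k+1}-\mathbf E_kg_{k+1}$. By (2.1),

$$f(\theta_k,X_k)=g_k-\mathbf E_kg_{k+1}+O(\varepsilon)=d_{k+1}+(g_k-g_{k+1})+O(\varepsilon).$$

Summing gives (3.1). For $\varepsilon=\mu$ and $n\le T/\mu$, the remainder in (3.1) is $O(1)$. Doob's inequality gives

$$\mathbf E\max_{n\le T/\mu}\Big|\sum_{k=1}^nd_k\Big|^2\le4\sum_{k\le T/\mu}\mathbf E|d_k|^2\le\frac K\mu,$$

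and (3.2) follows. □

For $x\in\mathbb R^S$ and right continuous paths with left limits, $\alpha$ in $\mathcal M$ and $r$ in $\mathbb R^S$, consider the linear equation

$$y(t)=x+\int_0^t[\pi(\alpha(s))-y(s)]\,ds+r(t).\tag{3.3}$$

By variation of constants, its unique solution is $y=\Phi(x,\alpha)+\Gamma r$, where

$$\Phi(x,\alpha)(t)=e^{-t}x+\int_0^te^{s-t}\pi(\alpha(s))\,ds,\qquad\Gamma r(t)=r(t)-\int_0^te^{s-t}r(s)\,ds.\tag{3.4}$$

Thus $\Phi(x,\alpha)$ solves the switching ODE along the regime path $\alpha$, and $\|\Gamma r\|\le2\|r\|$.

**THEOREM 3.2.** *Assume* (M) *and* (S). *For all $t\ge0$,*

$$\widehat\pi^\mu(t)=\Phi(\widehat\pi_0,\theta^\mu)(t)+\Gamma r^\mu(t),\qquad r^\mu(t)=\mu\sum_{k=0}^{\lfloor t/\mu\rfloor-1}\big(X_k-\pi(\theta_k)\big)+O(\mu),\tag{3.5}$$

*with $r^\mu(0)=0$. If $\varepsilon=\mu$, then*

$$\mathbf E\|\widehat\pi^\mu-\Phi(\widehat\pi_0,\theta^\mu)\|^2\le K\mu.\tag{3.6}$$

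*Proof.* Define $r^\mu$ so that (3.3) holds with $y=\widehat\pi^\mu$, $x=\widehat\pi_0$, and $\alpha=\theta^\mu$. With $n=\lfloor t/\mu\rfloor$, summing (2.2) gives

$$r^\mu(t)=\mu\sum_{k=0}^{n-1}(X_{k+1}-\widehat\pi_k)-\mu\sum_{k=0}^{n-1}(\pi(\theta_k)-\widehat\pi_k)+O(\mu).$$

Replacing $X_{k+1}$ by $X_k$ changes this by $\mu(X_0-X_n)=O(\mu)$, which proves (3.5). For (3.6), use $\|\Gamma r^\mu\|\le2\|r^\mu\|$ and (3.2) with $f(\theta,x)=x-\pi(\theta)$. □

## 4. Switching ODE limit.

By (3.6), it remains only to find the limit of the regime path.

**4.1. Limit of the modulating chain.** We carry an initial value along, so that random initial data are covered.

**LEMMA 4.1.** *Assume* (M) *and $\varepsilon=\mu$. Let $\xi^\mu$ be $\mathcal F_0$-measurable random vectors with $(\xi^\mu,\theta_0)\Rightarrow(\xi,\theta(0))$. Then $(\xi^\mu,\theta^\mu(\cdot))\Rightarrow(\xi,\theta(\cdot))$ in $\mathbb R^S\times D([0,T];\mathcal M)$. Here, given $(\xi,\theta(0))$, the process $\theta(\cdot)$ is a Markov chain with generator $Q$.*

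*Proof.* By (M), the conditional law of $\theta^\mu(\cdot)$ given $\mathcal F_0$ depends only on $\theta_0$. It therefore suffices to prove $\theta^\mu(\cdot)\Rightarrow\theta(\cdot)$ for each fixed initial state.

Put $q_i=-q_{ii}$. On leaving $\overline\theta_i$, both chains move to $\overline\theta_j$ with probability $q_{ij}/q_i$. Construct them from the same sequence of visited states, and attach to each visit an independent exponential variable $\tau$ of mean one. Let a visit to $\overline\theta_i$ last

$$\frac{\tau}{q_i}\quad\text{for }\theta(\cdot),\qquad\mu\left\lceil\frac{\tau}{-\log(1-\mu q_i)}\right\rceil\quad\text{for }\theta^\mu(\cdot),$$

both being infinite if $q_i=0$. These are the required exponential and scaled geometric holding times, and the second tends to the first. Hence every jump time converges. W.p.1, $\theta(\cdot)$ has finitely many jumps in $[0,T]$ and none at $T$. The piecewise linear time changes that match the jumps then show that $\theta^\mu(\cdot)\to\theta(\cdot)$ in the Skorohod topology. □

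**4.2. Limit of the iterates.** The next result is [15, Theorem 4.5]. The initial data there do not depend on $\mu$, so our assumption on them holds automatically.

**THEOREM 4.2.** *Assume* (M), (S), *$\varepsilon=\mu$, and $(\widehat\pi_0,\theta_0)\Rightarrow(\widehat\pi(0),\theta(0))$. Then*

$$(\widehat\pi^\mu(\cdot),\theta^\mu(\cdot))\Rightarrow(\widehat\pi(\cdot),\theta(\cdot))\quad\text{in }D([0,T];\mathbb R^S\times\mathcal M),$$

*where $\theta(\cdot)$ is a Markov chain with generator $Q$ and $\widehat\pi(\cdot)=\Phi(\widehat\pi(0),\theta)$ is the solution of* (1.1).

*Proof.* Skorohod convergence of regime paths implies convergence at almost every time. By (3.4) and bounded convergence, $\Phi$ is therefore continuous from $\mathbb R^S\times D([0,T];\mathcal M)$ to $C([0,T];\mathbb R^S)$. Since its values are continuous paths, the map $(x,\alpha)\mapsto(\Phi(x,\alpha),\alpha)$ is continuous into $D([0,T];\mathbb R^S\times\mathcal M)$. Lemma 4.1 and the continuous mapping theorem give

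$$(\Phi(\widehat\pi_0,\theta^\mu),\theta^\mu)\Rightarrow(\Phi(\widehat\pi(0),\theta),\theta).$$

By (3.6), the uniform distance between the left side and $(\widehat\pi^\mu,\theta^\mu)$ tends to zero in probability, so the two have the same weak limit. □

*Remark* 4.3. The choice $\varepsilon=\mu$ is only a normalization. If $\varepsilon/\mu\to c\in[0,\infty)$, the estimates are unchanged and the holding times tend to $\tau/(cq_i)$. The results of sections 4 and 5 then hold with $cQ$ in place of $Q$.

*Remark* 4.4. Suppose that $X_{n+1}$ in (2.2) is replaced by $X_{n+1}+\zeta_{n+1}$, where the $\zeta_n$ are i.i.d. with zero mean and finite variance. The $n$th iterate changes by $\mu(1-\mu)^n\sum_{k=1}^n(1-\mu)^{-k}\zeta_k$. By Doob's inequality, the maximum norm of this term over $n\le T/\mu$ has second moment $O(\mu)$ as $\mu\to0$. Theorem 4.2 therefore holds for such noisy observations as well.

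## 5. Switching diffusion limit.

Let $\varepsilon=\mu$, and let $y_0$ be any $\mathcal F_0$-measurable vector. We measure the error from the solution of the switching ODE started at $y_0$:

$$v^\mu(t)=\frac{\widehat\pi^\mu(t)-\Phi(y_0,\theta^\mu)(t)}{\sqrt\mu}.\tag{5.1}$$

The choice $y_0=\widehat\pi_0$ gives $v^\mu(0)=0$. If $\pi(\theta)\equiv\pi$ and $y_0=\pi$, then $\Phi(y_0,\theta^\mu)\equiv\pi=\mathbf E\pi(\theta_n)$, and (5.1) is the scaled error of [15].

**5.1. The covariance.** Let $D(\theta)=\operatorname{diag}\pi(\theta)$, and let $Z(\theta)=(I-A(\theta)+\mathbb 1\pi'(\theta))^{-1}$ be the fundamental matrix of $A(\theta)$. As in [15, (5.11)], put

$$\Sigma(\theta)=Z'(\theta)D(\theta)+D(\theta)Z(\theta)-D(\theta)-\pi(\theta)\pi'(\theta).$$

Suppressing $\theta$, we have $\pi'Z=\pi'$ and $(I-A)Z=I-\mathbb 1\pi'$. Thus $g(\theta,x)=Z'(\theta)x$ solves $g-Ag=f$ for $f(\theta,x)=x-\pi(\theta)$. In this section, $d_k$ denotes the martingale differences built from this $g$ in Lemma 3.1.

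**LEMMA 5.1.** *Assume* (M), (S), *and $\varepsilon=\mu$, and let $C=A(gg')-(Ag)(Ag)'$. Then*

$$\mathbf E_kd_{k+1}d_{k+1}'=C(\theta_k,X_k)+O(\mu),\qquad\langle C\rangle=\Sigma.$$

*Proof.* The first assertion follows from (2.1), applied to $gg'$ and to $g$. By stationarity and $Ag=g-f$,

$$\langle C\rangle=\langle gg'-(g-f)(g-f)'\rangle=\langle gf'\rangle+\langle fg'\rangle-\langle ff'\rangle.$$

Here $\langle ff'\rangle=D-\pi\pi'$ and $\langle gf'\rangle=Z'(D-\pi\pi')=Z'D-\pi\pi'$, which gives the second assertion. □

In particular, $\Sigma(\theta)$ is an average of covariance matrices, so it is nonnegative definite.

**5.2. The weak limit.** Set $W^\mu(n\mu)=\sqrt\mu\sum_{k=1}^nd_k$, and interpolate linearly. By (3.1), $r^\mu/\sqrt\mu=W^\mu+O(\sqrt\mu)$ on $[0,T]$. Hence (3.5) gives

$$v^\mu(t)=e^{-t}v^\mu(0)+\Gamma W^\mu(t)+O(\sqrt\mu),\qquad0\le t\le T.\tag{5.2}$$

**LEMMA 5.2.** *Assume* (M), (S), *$\varepsilon=\mu$, and $(v^\mu(0),\theta_0)\Rightarrow(v(0),\theta(0))$. Then*

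$$(v^\mu(0),\theta^\mu,W^\mu)\Rightarrow(v(0),\theta,W),\qquad W(t)=\int_0^t\Sigma^{1/2}(\theta(s))\,dw(s),$$

*in $\mathbb R^S\times D([0,T];\mathcal M)\times C([0,T];\mathbb R^S)$. Here $(v(0),\theta)$ is the limit in Lemma* 4.1, *and $w$ is a standard Brownian motion independent of it.*

*Proof.* Burkholder's inequality, $\mathbf E|\sum d_k|^4\le K\mathbf E(\sum|d_k|^2)^2$ [5, Theorem 2.10], gives $\mathbf E|W^\mu(t)-W^\mu(s)|^4\le K|t-s|^2$. Continuous processes that start at zero and satisfy this bound are tight [2, Theorem 12.3]. Together with Lemma 4.1, this shows that the triples are tight.

Fix a bounded continuous function $G$ on $\mathbb R^S\times D([0,T];\mathcal M)$ and a step function $u:[0,T]\to\mathbb R^S$. Put

$$V(\alpha)=\frac12\int_0^Tu'(t)\Sigma(\alpha(t))u(t)\,dt,\qquad H=G(v^\mu(0),\theta^\mu)e^{-V(\theta^\mu)}.$$

It suffices to prove that

$$\mathbf E\Big[G(v^\mu(0),\theta^\mu)\exp\Big(\mathrm i\int_0^Tu'\,dW^\mu\Big)\Big]-\mathbf EH\to0.\tag{5.3}$$

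Indeed, $V$ is bounded and continuous, so every limit point then satisfies $\mathbf E[\exp(\mathrm i\int u'dW)\mid v(0),\theta]=e^{-V(\theta)}$. These conditional characteristic functions determine the asserted law.

Let $N=\lfloor T/\mu\rfloor$, $u_k=u(k\mu)$, and $\eta_k=\sqrt\mu\,u_k'd_{k+1}$. For small $\mu$, Taylor's formula and Lemma 5.1 give

$$\mathbf E_ke^{\mathrm i\eta_k}=\exp\Big(-\frac\mu2u_k'C(\theta_k,X_k)u_k+O(\mu^{3/2})\Big).$$

Consequently,

$$L_n=\prod_{k=0}^{n-1}\frac{e^{\mathrm i\eta_k}}{\mathbf E_ke^{\mathrm i\eta_k}},\qquad0\le n\le N,$$

is a martingale with $L_0=1$, $L_n=O(1)$, and $L_{n+1}-L_n=O(\sqrt\mu)$. Apply (3.2) to the function $C-\Sigma$, on each of the finitely many intervals where $u$ is constant. This gives

$$L_N-\exp\Big(\mathrm i\int_0^Tu'\,dW^\mu+V(\theta^\mu)\Big)\to0\quad\text{in probability}.$$

Both terms are bounded, so the first expectation in (5.3) is $\mathbf E[HL_N]+o(1)$.

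By (M), $\mathbf E_{n+1}H$ is a function of $(v^\mu(0),\theta_0,\dots,\theta_{n+1})$ bounded by $\sup|G|$. Let $\widetilde H_n$ be the same function with its last argument replaced by $\theta_n$. Then $\widetilde H_n$ is $\mathcal F_n$-measurable. It equals $\mathbf E_{n+1}H$ outside the event $\{\theta_{n+1}\ne\theta_n\}$, which has probability $O(\mu)$. Therefore

$$\mathbf E[H(L_{n+1}-L_n)]=\mathbf E\big[(\mathbf E_{n+1}H-\widetilde H_n)(L_{n+1}-L_n)\big]=O(\mu^{3/2}).$$

Summing over $n<N$ yields $\mathbf E[HL_N]=\mathbf EH+O(\sqrt\mu)$, which proves (5.3). □

**THEOREM 5.3.** *Assume* (M), (S), *and $\varepsilon=\mu$. Define $v^\mu$ by* (5.1), *and suppose that $(v^\mu(0),\theta_0)\Rightarrow(v(0),\theta(0))$. Then $(v^\mu(\cdot),\theta^\mu(\cdot))\Rightarrow(v(\cdot),\theta(\cdot))$ in $D([0,T];\mathbb R^S\times\mathcal M)$, where*

$$dv(t)=-v(t)\,dt+\Sigma^{1/2}(\theta(t))\,dw(t),$$

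*with $\theta(\cdot)$ and $w(\cdot)$ as in Lemma* 5.2.

*Proof.* The map $\Gamma$ is continuous in the supremum norm. By (5.2), Lemma 5.2, and the continuous mapping theorem, the pair converges with $v(t)=e^{-t}v(0)+\Gamma W(t)$. This continuous process is the solution of $v(t)=v(0)-\int_0^tv(s)\,ds+W(t)$. □

## 6. Application—The tracking error about the mean.

We now show that the random centering in (5.1) cannot in general be replaced by a nonrandom one. The first step is a mean square bound valid at all times.

**LEMMA 6.1.** *Under* (M) *and* (S), *with no relation assumed between $\varepsilon$ and $\mu$,*

$$\sup_{t\ge0}\mathbf E|\widehat\pi^\mu(t)-\Phi(\widehat\pi_0,\theta^\mu)(t)|^2\le K(\mu+\varepsilon^2).$$

*Proof.* By (3.1), (3.5), and the orthogonality of martingale differences,

$$\big(\mathbf E|r^\mu(t)-r^\mu(s)|^2\big)^{1/2}\le K(\sqrt\mu+\varepsilon)(1+t-s),\qquad0\le s\le t.$$

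Now apply Minkowski's inequality to

$$\Gamma r^\mu(t)=e^{-t}[r^\mu(t)-r^\mu(0)]+\int_0^te^{s-t}[r^\mu(t)-r^\mu(s)]\,ds.\qquad\square$$

**THEOREM 6.2.** *Assume* (M), (S), *and $\varepsilon=\mu$. Suppose that $Q$ is irreducible and that $\pi(\cdot)$ is not constant on $\mathcal M$. For each $t_0>0$ there is a $\delta>0$ such that, for all sufficiently small $\mu$,*

$$\mathbf E|\widehat\pi_n-c|^2\ge\delta\quad\text{for all }n\ge t_0/\mu\text{ and all nonrandom }c\in\mathbb R^S.$$

*Proof.* Let $U_i=\Phi(0,\theta)(t_0)$, where the limit chain starts at $\overline\theta_i$. With positive probability the chain does not jump by time $t_0$, and then $U_i=(1-e^{-t_0})\pi(\overline\theta_i)$. Choose $j$ with $\pi(\overline\theta_j)\ne\pi(\overline\theta_i)$. By irreducibility, the chain has positive probability of reaching $\overline\theta_j$ within any given positive time and staying there until $t_0$. So $U_i$ also falls in every neighborhood of $(1-e^{-t_0})\pi(\overline\theta_j)$ with positive probability. Hence

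$$\sigma^2=\min_i\mathbf E|U_i-\mathbf EU_i|^2>0.$$

Put $y=\Phi(\widehat\pi_0,\theta^\mu)$ and $\ell=\lfloor t_0/\mu\rfloor$, and write

$$y(n\mu)=e^{-\ell\mu}y((n-\ell)\mu)+U.$$

The first term is $\mathcal F_{n-\ell}$-measurable. Given $\mathcal F_{n-\ell}$, the bounded vector $U$ has the law of $\Phi(0,\theta^\mu)(\ell\mu)$ for a chain started at $\theta_{n-\ell}$. For the starting state $\overline\theta_i$, this law does not depend on $n$, and it converges to the law of $U_i$ by Lemma 4.1. Thus, for small $\mu$,

$$\mathbf E|y(n\mu)-c|^2\ge\mathbf E|U-\mathbf E_{n-\ell}U|^2\ge\sigma^2/2.$$

By Lemma 6.1, the assertion holds with $\delta=\sigma^2/4$. □

*Remark* 6.3. Take $c=\mathbf E\pi(\theta_n)$. Under the hypotheses of Theorem 6.2, the error $\widetilde\pi_n=\widehat\pi_n-\mathbf E\pi(\theta_n)$ does not satisfy the bound $\mathbf E|\widetilde\pi_n|^2=O(\mu)$ of [15, Theorem 3.1 and Corollary 3.3], however large $n$ is.

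Since $\widetilde\pi_n$ is bounded, $P(|\widetilde\pi_n|^2\ge\delta/2)$ also stays away from zero. Hence $\widetilde\pi_n/\sqrt\mu$ is not tight along any indices $n=n(\mu)\ge t_0/\mu$. The conclusion of [15, Theorem 5.6] therefore fails, although $\widehat\pi_0=\mathbf E\pi(\theta_0)$ satisfies its hypothesis on the initial error.

The discrepancy can be traced to estimates such as [15, (3.10)]. They require $X_n$ to mix at a rate independent of $\varepsilon$, whereas the signal inherits from the regime a memory of order $1/\varepsilon$ steps. Theorem 5.3 shows that the limit equation and the covariance found in [15] are correct once the error is centered as in (5.1).
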